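\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\a{\alpha}
\def\R{\mathbb R}

\begin{document}

\title{Convex fractional variational problems with free terminal time: sufficiency, uniqueness and independence of the order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize $\int_0^Te^{-\rho t}L(x,{}^CD^\a x)\,dt$, where $0<\a\le1$, $x$ is scalar, $x(0)$ is fixed, and $T$ and $x(T)$ are free. The Hessian of $L$ is positive definite, and $(x(0),0)$ is not a minimum point of $L$. We prove that a solution of the Euler--Lagrange and transversality conditions is a local minimizer if and only if the product of ${}^CD^\a x(0)$ and the terminal value of $\partial L/\partial x$ is positive. For $\rho=0$ there is at most one local minimizer. If, in addition, the Hessian is bounded and uniformly positive definite, then the existence of this minimizer, its terminal state and its initial fractional velocity do not depend on $\a$. Under a further sign condition on $L$, the necessary conditions determine the global minimizer, and we characterize the Lagrangians that have an optimal order. The proofs rest on a total positivity property of Hamiltonian systems with completely monotone memory. Independence of the order fails for every $\a\in(1,2)$.
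\end{abstract}

\par\noindent{\bf Mathematics Subject Classification 2020: }26A33, 49K05, 45D05, 15B48.

\par\noindent{\bf Keywords: }Fractional calculus, free terminal time, sufficient conditions, optimal fractional order, total positivity.

\section{Introduction}

Let $0<\a\le1$, and let $\psi\in C^1[a,\infty)$ satisfy $\psi'>0$ and $\psi(\infty)=\infty$. A function $x$ has the continuous Caputo derivative $u={}^CD^{\a,\psi}_{a+}x$ with respect to $\psi$ when
$$x(t)=x(a)+\frac1{\Gamma(\a)}\int_a^t\psi'(s)(\psi(t)-\psi(s))^{\a-1}u(s)\,ds .$$
We consider the functionals
$$\int_a^T\psi'(t)\,e^{-\rho(\psi(t)-\psi(a))}L\big(x(t),{}^CD^{\a,\psi}_{a+}x(t)\big)\,dt,\qquad\rho\in\R,$$
with $x(a)=x_0\in\R$ fixed, and with $T$ and $x(T)$ free. The factor in front of $L$ equals $1$ for the Caputo derivative when $\rho=0$, and for the Caputo--Hadamard derivative ($\psi=\ln t$, $a=1$) when $\rho=-1$. Taking $\psi(t)-\psi(a)$ as the time variable, we may assume that $a=0$ and $\psi(t)=t$. Then $x=x_0+k_\a*u$, where $k_\a(t):=t^{\a-1}/\Gamma(\a)$. Most of our arguments use only the following properties of $k_\a$.

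\begin{definition}
A \emph{memory kernel} is a function $k(t)=\int_{[0,\infty)}e^{-\lambda t}\mu(d\lambda)$, with $\mu$ a positive measure, such that $\int_0^1k<\infty$, $\int_0^\infty k=\infty$, and either $k(\infty)=0$ or $k\equiv1$. On an interval $[0,T]$ we write
$$Kz(t):=\int_0^tk(t-s)z(s)\,ds,\qquad K^*z(t):=\int_t^Tk(s-t)z(s)\,ds .$$
\end{definition}

The kernel $k\equiv1$ gives the classical problem, in which $u=x'$. Multi-term and distributed-order Caputo derivatives, with positive weights and orders in $(0,1)$, are also covered, because the reciprocal of a complete Bernstein function is a Stieltjes function \cite[Chapter 7]{SSV}.

Necessary conditions for fractional problems with free terminal time were given in \cite{AM,PAT}, and by Almeida \cite{Almeida} for derivatives with respect to a function. For fixed $T$, convexity makes such conditions sufficient \cite{MT,PAT}. For free $T$ it does not. In that case \cite{Almeida} proves only that nearby pairs cannot lower the cost by more than a prescribed $\epsilon$, and gives a convex example in which a solution of the necessary conditions is not a minimizer. The same paper treats the order $\a$ as an unknown and derives a necessary condition for it. This leaves open which solutions are minimizers, how many there are, how they depend on $\a$, and whether a best order exists.

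We answer these questions for scalar Lagrangians $L(x,v)$ with positive definite Hessian and $\nabla L(x_0,0)\ne0$.
\begin{enumerate}
\item For every $\rho$, a solution of the necessary conditions is a local minimizer if and only if $u(0)\,L_x(x(T),u(T))>0$ (Theorem \ref{thm:test}).
\item If $\rho=0$ and the Hessian is bounded and uniformly positive definite, these solutions correspond one to one to those of the classical problem. The correspondence preserves local minimality, $x(T)$ and $u(0)$ (Theorem \ref{thm:indep}).
\item If $\rho=0$, there are at most two solutions and at most one local minimizer. If also $\inf_vL(x_0,v)<0<\min_xL(x,0)$, every solution is a global minimizer (Theorem \ref{thm:unique}).
\item Under all these hypotheses, an optimal order in $(0,1]$ exists if and only if $L(x_0+v,v)\ge0$ for all $v$ (Theorem \ref{thm:order}).
\end{enumerate}
The first three statements hold for every memory kernel. We do not know of earlier results of this kind for any $\a<1$. Systems, terminal constraints and a general dependence of $L$ on $t$ are not treated.

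Section \ref{sec:fund} states the problem and solves it for fixed $T$. Section \ref{sec:pos} contains the main tool, a positivity principle for the linearized Hamiltonian system. In Section \ref{sec:T} we use it to show that the end data of the extremals solve a planar ordinary differential equation in $T$. The four results above are proved in Sections \ref{sec:suff}--\ref{sec:order}, and Section \ref{sec:ex} gives examples and counterexamples.

\section{Main results}

Unless stated otherwise, $k$ is a memory kernel and $\rho$ is any real number.

\subsection{Fundamental problem}\label{sec:fund}

For $u\in C[0,\infty)$ and $T>0$, put
$$J(u,T):=\int_0^Te^{-\rho t}L(x(t),u(t))\,dt,\qquad x=x_0+Ku .$$
A pair $(u^*,T^*)$ is a \emph{local minimizer} if $J(u^*,T^*)\le J(u,T)$ whenever $\sup|u-u^*|+|T-T^*|$ is small enough. When we count pairs, we disregard the values of $u$ after $T$. We use three hypotheses.
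\begin{itemize}
\item[(L0)] $L\in C^2(\R^2)$, and $D^2L$ is positive definite at every point.
\item[(L1)] $L\in C^2(\R^2)$, and $c_1I\le D^2L\le c_2I$ for some constants $c_1,c_2>0$.
\item[(N)] $\nabla L(x_0,0)\ne0$.
\end{itemize}
Condition (N) excludes only the case in which $u=0$ is optimal for every $T$.

\begin{definition}
A pair $(u,T)$ is \emph{stationary} if $L(x(T),u(T))=0$ and
\begin{equation}\label{EL}
e^{-\rho t}L_v(x,u)+K^*\big(e^{-\rho t}L_x(x,u)\big)=0\quad\mbox{on }[0,T].
\end{equation}
\end{definition}

For $k=k_\a$, this is the integral form of the Euler--Lagrange equation and the two transversality conditions of \cite{Almeida}. Our class of trajectories is larger than the class $C^1$ used there, and it has to be. For $\a<1$, a $C^1$ trajectory has $u(0)=0$, so it never passes the test of Theorem \ref{thm:test}.

The next lemma allows us to assume (L1) in any statement that concerns finitely many pairs and their neighborhoods.

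\begin{lemma}\label{lem:mod}
If $L$ satisfies (L0) and $R>0$, then $L$ agrees on the disc $|z|\le R$ with a Lagrangian that satisfies (L1).
\end{lemma}
\begin{proof}
Take $\chi\in C_c^\infty(\R^2)$ equal to $1$ for $|z|\le R+1$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(s)=\min\{(s-R)_+,1\}$. The Hessian of $\phi(|z|)$ is bounded and nonnegative, and it is uniformly positive definite for $|z|\ge R+1$. So $\chi L+N\phi(|z|)$ has the required properties for large $N$.
\end{proof}

Under (L1), define
$$H(x,p):=\max_v\,(pv-L(x,v)),\qquad \ell(x):=\min_vL(x,v)=-H(x,0).$$
Then $H\in C^2$ has bounded Hessian, $H_{pp}\ge1/c_2$ and $H_{xx}\le-c_1$. With $p=L_v(x,u)$, we have $u=H_p(x,p)$, and \eqref{EL} becomes
\begin{equation}\label{Ham}
x=x_0+KH_p(x,p),\qquad e^{-\rho t}p=K^*\big(e^{-\rho t}H_x(x,p)\big).
\end{equation}
In particular $p(T)=0$, so that
\begin{equation}\label{end}
L(x(T),u(T))=\ell(x(T)),\qquad L_x(x(T),u(T))=\ell'(x(T)).
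\end{equation}
As in the classical theory \cite{Seierstad}, we first minimize for fixed $T$. Put $V(T):=\inf_uJ(u,T)$ and $V(0):=0$. The following lemma uses only the local integrability of $k$.

\begin{lemma}\label{lem:fixed}
Assume (L1). For each $T>0$, the functional $J(\cdot,T)$ has a unique minimizer $u_T\in C[0,T]$, which is the only continuous solution of \eqref{EL}. The corresponding solution $(x_T(t),p_T(t))$ of \eqref{Ham} is jointly continuous for $0\le t\le T$, with value $(x_0,0)$ at $T=0$. Moreover,
$$V'(T)=e^{-\rho T}W(T),\qquad\mbox{where}\quad W(T):=\ell(x_T(T)).$$
The stationary pairs are the pairs $(u_T,T)$ with $W(T)=0$. The local minimizers are those for which $V$ has a local minimum at $T$.
\end{lemma}
\begin{proof}
On $L^2(0,T)$ the functional is uniformly convex and differentiable. Hence it has a unique minimizer, characterized by \eqref{EL}. Fix $S$ and let $T\le S$. Since $J(u_T,T)\le J(0,T)$, the pair $Z=(x_T,p_T)$ is bounded in $L^2$, uniformly in $T$.

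Write $k=k'+k''$, with $k'$ continuous on $[0,S]$ and $\|k''\|_{L^1(0,S)}$ small. Then \eqref{Ham} reads $Z=F+\mathcal F(Z)$. Here $F$ collects $x_0$ and the terms containing $k'$, so it is continuous and $\|F\|_\infty\le C(1+\|Z\|_{L^1})$. The map $\mathcal F$ is a contraction both in $L^1$ and in $C[0,T]$. Its fixed points in the two spaces coincide, so $Z$ is continuous and bounded uniformly in $T\le S$. By \eqref{Ham} these functions are equicontinuous. The Arzel\`a--Ascoli theorem and uniqueness give joint continuity.

For $T<T'$, the difference $V(T')-V(T)$ is at least the cost of $u_{T'}$ on $[T,T']$. It is at most the cost on $[T,T']$ of $u_T$ continued by a constant. With \eqref{end}, this gives the formula for $V'$. The description of the stationary pairs also follows from \eqref{end}.

If $V$ has a local minimum at $T^*$, then $J(u,T)\ge V(T)\ge V(T^*)$ for $T$ near $T^*$. Conversely, let $(u^*,T^*)$ be a local minimizer. By convexity, $u^*=u_{T^*}$ on $[0,T^*]$. For $T$ near $T^*$, the difference $u_T-u^*$ is uniformly small on $[0,T]$, and we may continue it by a constant. Hence $V(T)\ge V(T^*)$.
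\end{proof}

\subsection{A positivity principle}\label{sec:pos}

Comparison theorems are known for scalar fractional initial value problems \cite{FLLX}. They do not apply to \eqref{Ham}, in which one equation runs forward, the other runs backward, and the two couplings $H_{pp}$ and $H_{xx}$ have opposite signs. We prove a comparison theorem for the values at the endpoints. The proof uses Schwarz's theorem on tridiagonal systems \cite{Schwarz}. The link between completely monotone kernels and total positivity is classical (see \cite{GS}), and approximation by sums of exponentials was applied to another minimization problem in \cite{SS}.

Fix $T>0$ and $b,r,q\in C[0,T]$ with $r,q>0$. Consider the linear system with \emph{data} $(f,g)$,
\begin{equation}\label{lin}
\xi=f+Kw,\qquad\eta=g+K^*\zeta,\qquad\mbox{where}\quad w:=b\xi+r\eta,\quad\zeta:=b\eta-q\xi .
\end{equation}
Let $E$ be the Banach space of the functions $z\in C(0,T]\cap L^1(0,T)$ such that $tz(t)\to0$ as $t\to0$, with the norm $\|z\|_{L^1}+\sup|tz(t)|$. Since $tk(t)\le\int_0^tk$, we have $k\in E$. A sequence converges in $E$ if it converges locally uniformly on $(0,T]$ and has a majorant in $E$.

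\begin{lemma}\label{lem:lin}
For any kernel $k\in E$ and any $f,g\in E$, system \eqref{lin} has a unique integrable solution. It lies in $E^2$, and it depends continuously on $k,f,g\in E$ and on $b,r,q\in C[0,T]$.
\end{lemma}
\begin{proof}
We have $tKz=(tk)*z+k*(tz)$ and $t|K^*z|\le\|k\|_{L^1}\sup|tz|$. So $\|Kz\|_E$ and $\|K^*z\|_E$ are at most $\|k\|_E\|z\|_E$. If $k\in C^1[0,T]$, both operators map the unit ball of $E$ to functions bounded by $C$ whose derivatives are bounded by $C/t$. Hence they are compact on $E$. Since $C^1[0,T]$ is dense in $E$, they are compact for every $k\in E$.

An integrable solution with $f=g=0$ is continuous, by the splitting of $k$ used in Lemma \ref{lem:fixed}. It vanishes, because
$$\int_0^T(r\eta^2+q\xi^2)=\int_0^T(w\eta-\zeta\xi)=\int_0^T(wK^*\zeta-\zeta Kw)=0 .$$
The Fredholm alternative and the continuity of inversion complete the proof.
\end{proof}

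We need two symmetries. Write $z^\sharp(t):=z(T-t)$. If $(\xi,\eta)$ solves \eqref{lin}, then
\begin{equation}\label{refl}
(\eta^\sharp,-\xi^\sharp)\ \mbox{ solves \eqref{lin} with data }(g^\sharp,-f^\sharp)\mbox{ and coefficients }(b^\sharp,q^\sharp,r^\sharp).
\end{equation}
So Lemma \ref{lem:lin} also holds for data in $E^\sharp:=\{z^\sharp:z\in E\}$. Next, take one solution with data $(f,g)$ in $E$, and another, marked with a tilde, with data $(\tilde f,\tilde g)$ in $E^\sharp$. The expression $w\tilde\eta+\zeta\tilde\xi$ is integrable and symmetric in the two solutions. Inserting \eqref{lin} and using Fubini's theorem, we get
\begin{equation}\label{recip}
\int_0^T(w\tilde g+\zeta\tilde f)=\int_0^T(\tilde wg+\tilde\zeta f).
\end{equation}

\begin{theorem}\label{thm:pos}
Let $k$ be a memory kernel.
\begin{enumerate}
\item[(i)] For the data $(1,0)$, we have $\xi(T)\ge0$ and $\eta(0)\le0$. For the data $(0,1)$, we have $\xi(T)\ge0$ and $\eta(0)\ge0$.
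\item[(ii)] For the data $(k,0)$, we have $m:=\xi(T)>0$ and $M:=1+\int_0^Tw\ge0$. For the data $(0,k^\sharp)$, we have $\eta(0)=m$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: sums of exponentials.} In this step, let $k(t)=\sum_{j=1}^n\mu_je^{-\lambda_jt}$, with $\mu_j>0$ and distinct $\lambda_j$. We claim that, for every $\epsilon\ge0$,
\begin{equation}\label{claim}
\xi(T)\ge0\quad\mbox{for the data }\ (k(\cdot+\epsilon),0)\ \mbox{ and }\ (0,k(T+\epsilon-\cdot)).
\end{equation}
Let $A$ be the matrix of multiplication by $-\lambda$ in the orthonormal polynomials of the measure $\sum\mu_j\delta_{\lambda_j}$. It is symmetric and tridiagonal, and we choose the signs of the polynomials so that the entries next to the diagonal are positive. With $\kappa:=k(0)$, we have $k(t)=\kappa\,e_1^\top e^{tA}e_1$. The vector $d:=\kappa e^{\epsilon A}e_1$ has nonnegative entries. Define $X,Y:[0,T]\to\R^n$ by
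$$X'=AX+\kappa we_1,\qquad Y'=-AY-\kappa\zeta e_1,$$
with $(X(0),Y(T))=(d,0)$ in the first case and $(0,d)$ in the second. Then $X_1=\xi$ and $Y_1=\eta$, so $w=bX_1+rY_1$ and $-\zeta=qX_1-bY_1$.

Reverse the order of the entries of $Y$ and alternate their signs:
$$\hat Y:=\big((-1)^{n-1}Y_n,\ldots,Y_3,-Y_2,Y_1\big).$$
The vector $(\hat Y,X)\in\R^{2n}$ solves a homogeneous linear system whose matrix is \emph{tridiagonal with nonnegative off-diagonal entries}. Indeed, these entries are those of $A$, together with $\kappa q$ and $\kappa r$, which join the adjacent coordinates $Y_1$ and $X_1$.

Let $\Psi$ be the transition matrix of this system from $0$ to $T$. All its minors are nonnegative, and its principal minors are positive \cite{Schwarz}. We recall the reason. When a minor is differentiated, a row $i$ is replaced by a combination of the rows $i-1,i,i+1$, and each replacement either repeats a row or keeps the rows in order. So the minors of a given size solve a linear system with nonnegative off-diagonal coefficients, starting from the minors of the identity.

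Splitting $\Psi$ into $n\times n$ blocks and eliminating $\hat Y(0)$, we find
$$X(T)=\big(\Psi_{22}-\Psi_{21}\Psi_{11}^{-1}\Psi_{12}\big)X(0)+\Psi_{21}\Psi_{11}^{-1}\hat Y(T).$$
Each entry of the first matrix is a minor of $\Psi$ of order $n+1$ divided by $\det\Psi_{11}$, so it is nonnegative. By Cramer's rule, the entry $(1,i)$ of the second matrix is obtained by replacing row $i$ of $\Psi_{11}$ with the first row of $\Psi_{21}$, taking the determinant, and dividing by $\det\Psi_{11}$. Moving the new row to the bottom shows that this entry is $(-1)^{n-i}$ times a nonnegative number. The same is true of $\hat Y_i(T)$. Hence $X_1(T)\ge0$, which proves \eqref{claim}.

\emph{Step 2: passage to the limit.} Let $k$ be a memory kernel. The functions $\int_{[0,n]}e^{-\lceil n\lambda\rceil t/n}\mu(d\lambda)$ are finite sums of exponentials. They are bounded by $k$ and converge to $k$ locally uniformly on $(0,\infty)$. By Lemma \ref{lem:lin}, we get $m\ge0$, and \eqref{claim} holds for every $\epsilon>0$.

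Since $k$ is nonincreasing and log-convex, the ratio $k(T+\epsilon)/k(\epsilon)\le1$ is nondecreasing in $\epsilon$. Its limit is $1$, because $k$ is not integrable. Dividing the data in \eqref{claim} by $k(\epsilon)$ and letting $\epsilon\to\infty$, we obtain $\xi(T)\ge0$ for the data $(1,0)$ and $(0,1)$. The rest of (i) follows from \eqref{refl}.

From now on, let $(\xi,\eta)$ have the data $(k,0)$. For $\tilde f=0$, identity \eqref{recip} says that $\tilde g(0)+\int_0^Tw\tilde g=\tilde\eta(0)$. The choice $\tilde g=1$ gives $M\ge0$ by (i). The choice $\tilde g=k^\sharp$, which we keep for the rest of the proof, gives $m=\tilde\eta(0)$.

\emph{Step 3: $m>0$.} If $k\equiv1$, Step 1 with $n=1$ gives $m=\det\Psi/\Psi_{11}>0$. So let $k(\infty)=0$. Then $\mu(\{0\})=0$, and since $k$ is not integrable, $0$ is an accumulation point of the support of $\mu$.

We differentiate $m$ with respect to $(b,r,q)$ in a direction $(\dot b,\dot r,\dot q)$. Put $d_1:=\dot b\xi+\dot r\eta$ and $d_2:=\dot b\eta-\dot q\xi$. The derivative of $(\xi,\eta)$ solves \eqref{lin} with the data $(Kd_1,K^*d_2)$. By \eqref{recip},
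$$\dot m=\int_0^T\big(k^\sharp d_1+\tilde\zeta Kd_1+\tilde wK^*d_2\big)=\int_0^T\big(\dot b\,(\xi\tilde\eta+\eta\tilde\xi)+\dot r\,\eta\tilde\eta-\dot q\,\xi\tilde\xi\big).$$
Suppose that $m=0$. Since $m\ge0$ for all nearby coefficients, $\dot m=0$ in every direction. Hence
$$\xi\tilde\xi=\eta\tilde\eta=\xi\tilde\eta+\eta\tilde\xi=0\quad\mbox{on }(0,T),$$
so at each point one of the vectors $(\xi,\eta)$ and $(\tilde\xi,\tilde\eta)$ vanishes. The second is not identically zero, because its data are not. Therefore $\xi=\eta=w=0$ on some interval $(t_1,t_2)$, and there
$$0=\xi(t)=\int e^{-\lambda t}\Phi(\lambda)\,\mu(d\lambda),\qquad\Phi(\lambda):=1+\int_0^{t_1}e^{\lambda s}w(s)\,ds .$$
The integral is analytic in $t>t_1$. By uniqueness of the Laplace transform, the entire function $\Phi$ vanishes on the support of $\mu$, and so $\Phi\equiv0$. This is impossible, since $\Phi(\lambda)\to1$ as $\lambda\to-\infty$.
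\end{proof}

\subsection{Dependence on the terminal time}\label{sec:T}

Assume (L1). System \eqref{lin} describes differences of solutions of \eqref{Ham}. More precisely, suppose that two continuous pairs solve \eqref{Ham} on $[0,T]$ with extra terms on the right-hand sides, and let $\Delta$ denote their difference. By the mean value theorem,
\begin{equation}\label{diff}
\xi=\Delta x,\qquad\eta=e^{-\rho t}\Delta p,\qquad w=\Delta u
\end{equation}
satisfy \eqref{lin}. The data are the differences of the extra terms. The coefficients $b,r,q$ are the averages of $H_{xp}$, $e^{\rho t}H_{pp}$ and $-e^{-\rho t}H_{xx}$ over the segment joining the two pairs.

We follow the end data of the extremal as the interval grows, as in the method of invariant imbedding \cite{BW}. Put
$$y(T):=x_T(T),\qquad P(T):=p_T(0),\qquad\nu(T):=u_T(0)=H_p(x_0,P(T)),\qquad\beta(T):=\ell'(y(T)).$$

\begin{theorem}\label{thm:ode}
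Assume (L1). There is a continuous function $m>0$ on $(0,\infty)$ such that
\begin{equation}\label{ode}
y'=m(T)\,H_p(x_0,P),\qquad P'=-m(T)\,e^{-\rho T}\ell'(y).
\end{equation}
If $\beta(T)=0$, then $u_T(T)$ is a nonnegative multiple of $\nu(T)$.
\end{theorem}
\begin{proof}
Let $m(T)$ and $M(T)$ be the numbers of Theorem \ref{thm:pos}(ii) for the coefficients evaluated along $(x_T,p_T)$. When $[0,T]$ is rescaled to $[0,1]$, the kernel becomes $Tk(T\cdot)$, which depends continuously on $T$ in $E$. So $m$ is continuous, by Lemmas \ref{lem:fixed} and \ref{lem:lin}. Put $U(T):=\int_0^Tu_T$.

Fix $T>0$ and let $h\downarrow0$. We compare the extremals for $T+h$ and $T$ in two ways. In both, the coefficients converge uniformly to those along $(x_T,p_T)$.

First we align the right endpoints, and subtract $(x_T,p_T)$ from $(x_{T+h},p_{T+h})(\cdot+h)$. The second equation in \eqref{Ham} is invariant under this shift. So the data are $g=0$ and
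$$f(t)=\int_0^hk(t+h-s)u_{T+h}(s)\,ds .$$
Since $|f|\le Chk$, we have $f/h\to\nu(T)k$ in $E$. Now $y(T+h)-y(T)=\xi(T)$, and $U(T+h)-U(T)=\int_0^hu_{T+h}+\int_0^Tw$. Lemma \ref{lem:lin} gives the right derivatives
$$y'_+=m\nu,\qquad U'_+=M\nu .$$

Next we align the left endpoints, and subtract $(x_T,p_T)$ from $(x_{T+h},p_{T+h})$. The data are $f=0$ and
$$g(t)=\int_T^{T+h}k(s-t)e^{-\rho s}H_x(x_{T+h}(s),p_{T+h}(s))\,ds,$$
and $g/h\to-e^{-\rho T}\beta(T)k^\sharp$ in $E^\sharp$. Since $P(T+h)-P(T)=\eta(0)$, we get $P'_+=-me^{-\rho T}\beta$. If $\beta(T)=0$, then $\int_0^Tw=o(h)$, and so $u_T(T)=U'_+(T)=M(T)\nu(T)$.

Finally, $y$ and $P$ are continuous and have continuous right derivatives, so they are of class $C^1$.
\end{proof}

Thus the memory enters \eqref{ode} only through one positive factor.

\subsection{Sufficient conditions}\label{sec:suff}

The following test involves only the two endpoints of the trajectory, and it leaves no degenerate case undecided.

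\begin{theorem}\label{thm:test}
Assume (L0) and (N). A pair $(u,T)$ is a local minimizer if and only if it is stationary and
\begin{equation}\label{test}
u(0)\cdot L_x(x(T),u(T))>0 .
\end{equation}
There is at most one local minimizer with $u(0)>0$, and at most one with $u(0)<0$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:mod} we may assume (L1). Theorem \ref{thm:ode} gives
\begin{equation}\label{rot}
W'=m\beta\nu,\qquad\beta'=m\,\ell''(y)\,\nu,\qquad\nu'=-m\,e^{-\rho T}H_{pp}(x_0,P)\,\beta .
\end{equation}
The functions $\beta$ and $\nu$ have no common zero in $(0,\infty)$. Otherwise $(y,P)$ would be constant, by uniqueness for \eqref{ode}. Letting $T\to0$ would then give $\nabla H(x_0,0)=0$, contrary to (N). So the zeros of $\beta$ and $\nu$ are simple.

Let $W(T)=0$. By \eqref{end}, the product in \eqref{test} is $\beta(T)\nu(T)$. If it is positive, $V$ has a strict local minimum at $T$. If it is negative, $V$ has a strict local maximum. If it is zero, then $W'$ changes sign at $T$, so $W$ has the same strict sign on both sides of $T$, and $V$ is strictly monotone near $T$. The first assertion now follows from Lemma \ref{lem:fixed}.

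We claim that $\beta$ has at most one zero in $(0,\infty)$. Let $(\hat x,\hat v)$ be the minimum point of $L$. At a zero of $\beta$ we have $y=\hat x$ and $u_T(T)=\hat v$. If $\hat v\ne0$, the last part of Theorem \ref{thm:ode} shows that $\nu$, and hence $\beta'$, has the sign of $\hat v$ at every such zero. So there is at most one. If $\hat v=0$, the constant pair $(\hat x,0)$ solves \eqref{Ham} with $\hat x$ in place of $x_0$. By \eqref{diff} and Theorem \ref{thm:pos}(i), $y(T)-\hat x$ is a nonnegative multiple of $x_0-\hat x$. Then $\beta$ does not change sign, so it has no zero.

Each of the sets $\{\beta>0\}$ and $\{\beta<0\}$ is therefore an interval. On each, $\nu\operatorname{sign}\beta$ is strictly decreasing, by \eqref{rot}. So on each of them
\begin{equation}\label{shape}
W\mbox{ first increases strictly and then decreases strictly,}
\end{equation}
where either phase may be absent. Each interval thus contains at most one zero of $W$ with $W'>0$, and at that zero $\nu$ has the sign of $\beta$.
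\end{proof}

\subsection{Independence of the order}\label{sec:indep}

From now on $\rho=0$. Under (L1), let $\bar x$ be the minimum point of $L(\cdot,0)$, and put $\bar L:=L(\bar x,0)$ and $\bar p:=L_v(\bar x,0)$. Then $\nabla H(\bar x,\bar p)=0$ and $H(\bar x,\bar p)=-\bar L$. By convexity,
\begin{equation}\label{saddle}
L(x,v)\ge\bar L+\bar pv\ \mbox{ on }\R^2,\qquad H(x,\bar p)<-\bar L<H(\bar x,p)\ \mbox{ for }x\ne\bar x,\ p\ne\bar p .
\end{equation}
A superscript $1$ refers to the classical problem, $k\equiv1$.

\begin{theorem}\label{thm:indep}
Assume (L1), (N) and $\rho=0$. For each memory kernel there is an increasing $C^1$ diffeomorphism $\theta$ of $(0,\infty)$ onto itself such that
$$x_T(T)=x^1_{\theta(T)}(\theta(T))\quad\mbox{and}\quad u_T(0)=u^1_{\theta(T)}(0)\qquad\mbox{for all }T>0 .$$
The map $\theta$ matches the stationary pairs, and the local minimizers, one to one with those of the classical problem. In particular, their number, their terminal states and their initial velocities $u(0)$ are the same for all $\a\in(0,1]$.
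\end{theorem}
\begin{proof}
We vary $x_0$, and we also consider the Lagrangians $L-p_1v$ with $p_1\in\R$, which have the same $\bar x$ and $\bar L$. After adding $p_1$ to $p$, their Hamiltonian system is
$$x=x_0+KH_p(x,p),\qquad p=p_1+K^*H_x(x,p).$$
We keep the notation $y=x(T)$ and $P=p(0)$. By \eqref{diff} and Theorem \ref{thm:pos}(i), for each $T$,
\begin{equation}\label{mono}
y\mbox{ is nondecreasing in }x_0\mbox{ and in }p_1,\qquad P\mbox{ is nonincreasing in }x_0\mbox{ and nondecreasing in }p_1 .
\end{equation}
For $(x_0,p_1)=(\bar x,\bar p)$ the solution is constant. For all other values, $L-p_1v$ satisfies (N).

\emph{Step 1: motion on a fixed curve.} Let $(x_0,p_1)\ne(\bar x,\bar p)$. System \eqref{ode} reads
$$(y,P)'=m(T)\,\big(H_p(x_0,P),H_x(y,p_1)\big),\qquad(y,P)(0)=(x_0,p_1).$$
So $(y,P)$ stays on the set
$$\mathcal C:=\{(y,P):\ H(x_0,P)-H(y,p_1)=0\}.$$
The function that defines $\mathcal C$ is uniformly convex, and by \eqref{saddle} it is negative at $(\bar x,\bar p)$. Hence $\mathcal C$ is a closed convex curve that has $(\bar x,\bar p)$ in its interior. It is a periodic orbit of the vector field $(H_p(x_0,P),H_x(y,p_1))$. Let $\Xi(\tau)$ be this orbit, with $\Xi(0)=(x_0,p_1)$ and least period $\tau_0$. Neither $\Xi$ nor $\tau_0$ depends on $k$, and
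$$(y,P)(T)=\Xi(\tau(T)),\qquad\tau(0)=0,\quad\tau'=m>0 .$$

\emph{Step 2: less than one turn.} If $(x_0-\bar x)(p_1-\bar p)\ge0$, then $y-\bar x$ does not change sign, by \eqref{mono}. Otherwise $P-\bar p$ does not change sign. In both cases the motion misses an open arc of $\mathcal C$. So $\tau(\infty)<\tau_0$, and $(y,P)$ has a limit $(y_\infty,P_\infty)$.

\emph{Step 3: $V(T)/T\to\bar L$.} It is enough to treat $p_1=0$. The resolvent $R$ of a locally integrable, completely monotone kernel, defined by $R+k*R=k$, is nonnegative and integrable on $(0,\infty)$ \cite[Chapter 5]{GLS}. Since $\int_0^\infty k=\infty$, the Laplace transform gives $\int_0^\infty R=1$. So the continuous function $\varphi(t):=\int_t^\infty R$ tends to $0$ and satisfies $\varphi+k*\varphi=1$.

For $u=(\bar x-x_0)\varphi$ we have $(x(t),u(t))\to(\bar x,0)$. Thus $\limsup V(T)/T\le\bar L$, and (L1) gives $\int_0^T(x_T^2+u_T^2)=O(T)$. Convolving $\varphi+k*\varphi=1$ with $u_T$ and using the Cauchy--Schwarz inequality, we get
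$$\int_0^Tu_T\,dt=\int_0^T\varphi(T-t)\,(u_T(t)+x_T(t)-x_0)\,dt=o(T).$$
The first inequality in \eqref{saddle} now gives $\liminf V(T)/T\ge\bar L$.

\emph{Step 4: the limit point.} The derivative $V'=-H(y,p_1)=-H(x_0,P)$ has a limit, and by Step 3 this limit is $\bar L$. Hence
\begin{equation}\label{limit}
H(y_\infty,p_1)=H(x_0,P_\infty)=-\bar L .
\end{equation}
By \eqref{saddle}, $y_\infty=\bar x$ when $p_1=\bar p$, and $P_\infty=\bar p$ when $x_0=\bar x$. Comparing with these two cases by means of \eqref{mono}, and using \eqref{saddle} to exclude equality, we obtain
\begin{equation}\label{side}
\operatorname{sign}(y_\infty-\bar x)=\operatorname{sign}(p_1-\bar p),\qquad\operatorname{sign}(P_\infty-\bar p)=\operatorname{sign}(\bar x-x_0).
\end{equation}
If $p_1\ne\bar p$, the uniformly concave function $H(\cdot,p_1)+\bar L$ is positive at $\bar x$, so it has exactly one zero on each side of $\bar x$. In the same way, if $x_0\ne\bar x$, the function $H(x_0,\cdot)+\bar L$ has exactly one zero on each side of $\bar p$. So \eqref{limit} and \eqref{side} determine $(y_\infty,P_\infty)$ independently of $k$.

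Since $0<\tau(\infty)<\tau_0$, the number $\tau(\infty)$ is also independent of $k$. Take $p_1=0$ and $\theta:=(\tau^1)^{-1}\circ\tau$. Then $(y,P)=(y^1,P^1)\circ\theta$, and the remaining assertions follow from Lemma \ref{lem:fixed} and Theorem \ref{thm:test}.
\end{proof}

By \eqref{end}, the terminal state of a stationary pair is always one of the at most two zeros of $\ell$. The theorem says that the memory has no influence on which zeros are reached, how many times, and with which initial velocity. The optimal time and the optimal cost do depend on the memory.

\subsection{Uniqueness and global optimality}\label{sec:unique}

Consider the condition
\begin{equation}\label{sign}
\inf_vL(x_0,v)<0<\min_xL(x,0),
\end{equation}
in which the minimum is assumed to exist. It says that starting is profitable and that remaining at rest is costly.

\begin{theorem}\label{thm:unique}
Assume (L0), (N) and $\rho=0$.
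\begin{enumerate}
\item[(i)] There are at most two stationary pairs, and at most one local minimizer.
\item[(ii)] If \eqref{sign} holds, any stationary pair is the unique global minimizer of $J$.
\item[(iii)] If \eqref{sign} and (L1) hold, a stationary pair $(u^*,T^*)$ exists. The function $V$ is strictly decreasing on $[0,T^*]$ and strictly increasing to $+\infty$ on $[T^*,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma \ref{lem:mod} we may assume (L1). We show that $W$ takes each value at most twice on $(0,\infty)$. If $\beta$ has no zero, this follows from \eqref{shape}.

Suppose that $\beta(T_1)=0$. By the proof of Theorem \ref{thm:test}, $\hat v\ne0$. Replacing $(x,v)$ by $(-x,-v)$ if necessary, we assume that $\hat v>0$. Then $\beta<0$ before $T_1$ and $\beta>0$ after $T_1$, so $x_0\le\hat x$. Also $\bar p<0$, because $\bar L>L(\hat x,\hat v)\ge\bar L+\bar p\hat v$. By \eqref{shape}, $W$ has at most four phases: it increases, decreases until $T_1$, increases, and decreases. By \eqref{limit}, $W(\infty)=\bar L$.

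If the first phase is present, then $H_p(x_0,0)=\nu(0)<0$. Convexity in $p$ and \eqref{saddle} give
$$W(0)=-H(x_0,0)>-H(x_0,\bar p)\ge\bar L .$$
If the fourth phase is present, then $H_p(x_0,P_\infty)=\nu(\infty)<0$. Since $H(x_0,P_\infty)\ge H(x_0,\bar p)$, convexity gives $P_\infty\le\bar p$. So $\bar x\le x_0\le\hat x$, by \eqref{side}. As $\ell$ decreases on $(-\infty,\hat x]$,
$$W(0)=\ell(x_0)\le\ell(\bar x)<\bar L .$$
Hence these two phases exclude each other. If one of them is present, $W$ has three phases, and the earliest and the latest take their values on opposite sides of $\bar L$. Otherwise $W$ has two phases. In all cases each value is taken at most twice. Two zeros with $W'>0$ would have a third zero between them, so there is at most one local minimizer.

(iii) Condition \eqref{sign} says that $W(0)<0<W(\infty)$. At a zero of $\beta$ we have $W=\min L<0$. At a zero of $\nu$ we have $W=-H(x_0,P)=L(x_0,0)>0$. So all zeros of $W$ are simple, by \eqref{rot}, and their number is odd. By (i) there is exactly one.

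(ii) Take a stationary pair and any other pair. Choose a disc that contains the ranges of $(x,u)$ for both, the point $(x_0,0)$, the minimum point of $L$ on the line $v=0$, and a point $(x_0,v)$ where $L<0$, all in its interior. The Lagrangian given by Lemma \ref{lem:mod} satisfies \eqref{sign}. By (iii), the stationary pair has strictly smaller cost than the other pair.
\end{proof}

\subsection{Optimal fractional order}\label{sec:order}

Minimization with respect to the order was considered in \cite{AKOP}, and together with the terminal time in \cite{Almeida}. Both papers derive stationarity conditions. We now decide when an optimal order exists. Write $J(u,T,\a)$ and $V_\a$ for the functional and the value function with $k=k_\a$.

\begin{theorem}\label{thm:order}
Assume (L1), \eqref{sign} and $\rho=0$. Then $J(u,T,\a)$ attains its infimum over all $u$, $T>0$ and $\a\in(0,1]$ if and only if
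\begin{equation}\label{diag}
L(x_0+v,v)\ge0\quad\mbox{for all }v\in\R .
\end{equation}
If \eqref{diag} fails, the infimum is $-\infty$.
\end{theorem}
\begin{proof}
Put $d_\a(t):=t^\a/\Gamma(1+\a)-1$. For $u\equiv v$ we have $x=x_0+v+vd_\a$, so $J(u,T,\a)\to TL(x_0+v,v)$ as $\a\to0$. Since $T$ is arbitrary, the infimum is $-\infty$ when \eqref{diag} fails.

Assume \eqref{diag}, and note that \eqref{sign} implies (N). By Theorem \ref{thm:unique}(iii), $V^*(\a):=\min_TV_\a(T)$ exists and is negative, and
\begin{equation}\label{loc}
V_\a(S)>0\quad\Longrightarrow\quad V^*(\a)=\min_{T\le S}V_\a(T).
\end{equation}
For $T\le S$, the minimizers $u_T$ are bounded in $L^2$ uniformly in $\a$. Also, $k_\a$ depends continuously on $\a\in(0,1]$ in $L^1(0,S)$, and $\nabla L$ grows linearly. So $V_\a(T)$ is continuous in $\a$, uniformly for $T\le S$. Since $V_\a(S)>0$ for large $S$, \eqref{loc} shows that $V^*$ is continuous on $(0,1]$. It remains to prove that $V^*(\a)\to0$ as $\a\to0$.

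Let $v_*$ minimize $L(x_0+v,v)$, with minimum $\delta\ge0$. Then $\nabla L(x_0+v_*,v_*)=(\sigma,-\sigma)$ for some $\sigma$, and
\begin{equation}\label{tangent}
L(x,v)\ge\delta+\sigma(x-x_0-v)+\tfrac{c_1}2(v-v_*)^2 .
\end{equation}
We have $\int_0^T(x-x_0-u)\,dt=\int_0^Td_\a(T-t)u(t)\,dt$. Completing the square, we get
\begin{equation}\label{lower}
V_\a(T)\ge\delta T+\sigma v_*\int_0^Td_\a-\frac{\sigma^2}{2c_1}\int_0^Td_\a^2 .
\end{equation}
As $\a\to0$, $d_\a/\a\to\ln t+\gamma$ in $L^2(0,3)$, where $\gamma$ is Euler's constant. The limit has a positive integral over $(0,3)$.

We claim that $V_\a(3)>0$ for small $\a$. For $\delta>0$ this follows from \eqref{lower}. For $\delta=0$ it follows once we know that $\sigma v_*>0$. Choose $v_0$ with $L(x_0,v_0)<0$. Then $\sigma v_0>0$, by \eqref{tangent}. The convex set $\{L\le0\}$ contains $(x_0,v_0)$ and $(x_0+v_*,v_*)$, and by \eqref{sign} it does not meet the line $v=0$. So $v_0v_*>0$, and the claim is proved. Now \eqref{loc} and \eqref{lower} give $0>V^*(\a)\ge-C\a$ for small $\a$.
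\end{proof}

\subsection{Examples}\label{sec:ex}

In all the examples, $\rho=0$.

\begin{example}
Let $L=\frac12(v-1)^2+\frac12x^2-\delta$ and $x_0=0$. The classical extremal is $x^1_T(t)=\sinh t/\cosh T$. By Theorem \ref{thm:indep}, for every memory kernel and every $T$,
$$x_T(T)^2+u_T(0)^2=1,$$
and $x_T(T)$ increases from $0$ to $1$. So a stationary pair exists if and only if $0<\delta<1/2$. It is then the global minimizer, and
$$x^*(T^*)=\sqrt{2\delta},\qquad u^*(0)=\sqrt{1-2\delta}.$$
In this range of $\delta$, Theorem \ref{thm:order} shows that an optimal order exists if and only if $\delta\le1/4$.
\end{example}

\begin{example}
The optimal order can be strictly fractional. Choose a smooth function $G$, with $G''$ between two positive constants, such that
$$G(0)<0<G(1),\qquad\int_0^1|G(x)+x|\,dx<\frac1{200}.$$
For instance, let $G$ follow $-x$ closely and rise steeply just before $x=1$. Let $L=N(v-1)^2+G(x)$ and $x_0=0$. For large $N$, conditions \eqref{sign} and \eqref{diag} hold, so an optimal order exists. For $\a=1/2$, $u\equiv1$ and $T=\pi/4$, the cost is
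$$\frac\pi2\int_0^1xG(x)\,dx<-\frac\pi6+\frac\pi{400}<-0.51 .$$
For $\a=1$ and $N\to\infty$, we have $\|u_T-1\|_{L^2}\to0$ and $V_1(T)\to\int_0^TG$, uniformly for bounded $T$. This integral is at least $-0.505$, and it is positive for large $T$. By \eqref{loc}, $V^*(1)>-0.51$ for large $N$. Hence every optimal order lies in $(0,1)$.
\end{example}

\begin{example}
Theorems \ref{thm:indep} and \ref{thm:unique}(i) fail for every order $\a\in(1,2)$. Here $k=k_\a$ is not a memory kernel, and the trajectories satisfy $x'(0)=0$. Lemma \ref{lem:fixed} still applies. Let $x_0=1$ and
$$L=\tfrac12(v+x)^2+\epsilon(x^2-\delta^2),\qquad\epsilon>0,\quad0<\delta<1 .$$
The trajectory with $u+x=0$ is the Mittag-Leffler function $z(t)=E_\a(-t^\a)$. Comparison with it gives $\int_0^T(u_T+x_T)^2\le2\epsilon\int_0^Tz^2$. Since $(x_T-z)+K(x_T-z)=K(u_T+x_T)$, we have $x_T(T)\to z(T)$ as $\epsilon\to0$.

As $t\to\infty$, $z(t)\sim t^{-\a}/\Gamma(1-\a)$, which is negative \cite[Section 1.2]{Podlubny}. So, for small $\delta$, the function $z^2-\delta^2$ takes the signs $+,-,+,-$ at four successive times. For small $\epsilon$, so does $V'(T)=\epsilon(x_T(T)^2-\delta^2)$. Hence there are at least three stationary pairs, and one of them is a local minimizer.

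For $\a\le1$, the same Lagrangian has $\hat v=0$, $\beta>0$ and $\nu(0)=-1$. By \eqref{rot}, $W$ is strictly decreasing, and there is no local minimizer.
\end{example}

\begin{example}
Joint convexity cannot be replaced by the strict Legendre condition $L_{vv}>0$. Let $x_0=1$, $0<\delta<1/2$ and
$$L=\tfrac12v^2-xv+G(x)+\delta,$$
where $G\ge0$ is smooth, vanishes on $[-1,1]$ and equals $2x^2$ for $|x|\ge2$. The Hessian is bounded and \eqref{sign} holds. For $\a=1$ the functional is bounded below, because
$$J\ge\Big|\int_1^{x(T)}\sqrt{2G}\,\Big|-\tfrac12x(T)^2+\delta T\ge\delta T-C .$$
For $\a<1$, take $x=\cos\omega t$ with $\omega^\a=\cos(\pi\a/2)$. Then $u=\omega^\a\cos(\omega t+\pi\a/2)+o(1)$ as $t\to\infty$, and
$$\frac{J(u,T)}T\longrightarrow\delta-\frac14\cos^2\frac{\pi\a}2 .$$
So, for each $\a<1$ and all sufficiently small $\delta$, the fractional problem is unbounded below.
\end{example}

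\end{document}
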